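# Does Anti-Distillation Need a Random Oracle? Protecting Hashed Parities Under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

A hashed parity $c_a(x)=\langle H(x),a\rangle$, with $a\in\mathbb F_2^d$, is easy to extract from exact answers. Anonymous (2027) showed that cached random noise prevents extraction when $H$ is a random oracle and Learning Parity with Noise (LPN) is hard, and asked whether the oracle can be removed. We remove it.

Assume that LPN in dimension $k$ with noise rate $k^{-\beta}$ is hard for polynomial-size circuits, for every $\beta<1$. For every $\varepsilon>0$ we construct a hash with a public key and an efficient server that errs on at most a $d^{-1+\varepsilon}$ fraction of honest queries. No polynomial-size adversary then predicts a random model with non-negligible advantage. The exponent $-1$ is optimal. This server adds correlated noise, using a secret generated together with the hash key. With no such secret, and from LPN for a single $\beta>0$, we obtain error $2^{-\Omega(\sqrt{\log d})}$. Finally, we protect hashed parities with the original server unchanged, assuming subexponentially secure obfuscation, subexponential low-noise LPN, and collision-resistant hashing.

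## 1 Introduction

A provider who serves a model through an API wants honest users to get accurate answers without letting anyone copy the model. Anonymous (2027) formalized this as a distillation game and gave one defense that works with a fixed server on a natural distribution. The model is $c_a(x)=\langle H(x),a\rangle \bmod 2$ for a public hash $H$. The server $\mathcal S_p$ flips each new answer with probability $p$ and repeats its answer on repeated queries. Without noise, Gaussian elimination extracts the model. With noise, the model is protected under LPN (their Theorem 6.3).

That proof treats $H$ as a random oracle, so that every query can be answered with a fresh LPN sample. A concrete hash has a description of fixed length. The adversary can make far more queries than that length, and can choose them after inspecting the description. Nor can one substitute an arbitrary pseudorandom function, because the answers must stay close to a public *linear* function of the secret.

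The authors list a standard-model version as an open problem. This leads to our question: *can hashed parities be protected with a concrete hash function, and how little noise is enough?*

## 2 Our Contributions

We give three standard-model defenses, summarized in Table 2.1. In each, the hash key is fixed before the adversary's polynomial query budget, and the adversary's risk is $1/2-\mathrm{negl}(d)$.

**Nearly Optimal Accuracy from LPN (§4).** Our main result is a $d^{-1+\varepsilon}$-accurate defense from polynomial hardness of low-noise LPN (Theorem 4.1). The hash is a product of public matrices. The server knows bases in which these matrices are sparse, and adds its noise in those bases. It can also be made memoryless (Corollary 4.3).

**A Public-Coin Defense (§5).** With a uniformly random hash key and no server secret, LPN at any one inverse-polynomial noise rate gives error $2^{-\Omega(\sqrt{\log d})}$ (Theorem 5.1).

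**Keeping the Original Server (§6).** Under stronger assumptions, including indistinguishability obfuscation (iO), a concrete hash makes $\mathcal S_p$ itself secure for $d^{-1+\varepsilon}\le p\le 1/4$ (Theorem 6.1).

**Limits (§7).** Two short arguments show that no hash allows error $O(\log d/d)$, and that $\mathcal S_p$ with $p\le1/4$ is insecure against circuits for every efficiently computable unkeyed hash.

Table 2.1: Defenses for hashed parities of dimension $d$.

| Result | Assumptions | Error | Noise | Server key |
|---|---|---|---|---|
| Anonymous (2027) | random oracle, LPN at rate $p$ | $p$ | independent | none |
| Theorem 4.1 | $\mathrm{LPN}(\beta)$ for all $\beta<1$ | $d^{-1+\varepsilon}$ | correlated | yes |
| Theorem 5.1 | $\mathrm{LPN}(\beta)$ for one $\beta>0$ | $2^{-\Omega(\sqrt{\log d})}$ | correlated | none |
| Theorem 6.1 | subexponential iO and low-noise LPN, collision resistance | $d^{-1+\varepsilon}$ | independent | none |

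Appendix A discusses earlier work and the ideas we borrow from it. Appendices B–E contain the proofs.

## 3 Formal Problem: Keyed Defenses

Vector arithmetic is over $\mathbb F_2$, logarithms are base 2, and $\mathrm{wt}$ denotes Hamming weight. We write $U$ for an independent uniform vector or matrix. An adversary is *efficient* if it is a polynomial-size circuit family, and $\approx$ denotes indistinguishability for such adversaries. All statements are for sufficiently large $d$. We ignore the exponentially small error in sampling biased coins.

**Definition 3.1** (Keyed Defense)**.** *A keyed defense consists of a polynomial-time key generator and a polynomial-time, possibly stateful, server. The generator outputs a public key describing a circuit $H:\{0,1\}^d\to\mathbb F_2^d$, and a server key, which may be empty. The server holds its key and a model $c_a(x)=\langle H(x),a\rangle$. A client receives the public key, submits adaptively chosen batches of queries, and outputs a circuit $\hat h$. An honest client's queries are independent and uniform.*

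1. *The defense is **$\alpha$-accurate** if, for all keys, all $a$, and any number of honest queries, the expected fraction of answers that differ from $c_a$ is at most $\alpha$.*
2. *The defense is **secure** if every efficient adversary satisfies*
$$\Pr[\hat h(x^*)=c_a(x^*)]\le \tfrac12+\mathrm{negl}(d).$$
*The probability is over the keys, a uniform $a$, the interaction, and a fresh uniform $x^*$.*

These are the accuracy and fixed-server average-case security notions of Anonymous (2027, Definitions 3.2 and 3.3(2)). The average over the key replaces the average over the oracle.

**Definition 3.2** (Low-Noise LPN)**.** *For $\beta\in(0,1)$, the assumption $\mathrm{LPN}(\beta)$ states that*
$$(W,Wt+e)\approx(W,U)$$
*for every polynomial $m=m(k)$. Here $W\in\mathbb F_2^{m\times k}$ and $t\in\mathbb F_2^k$ are uniform, and $e\leftarrow\mathrm{Ber}(k^{-\beta})^m$.*

Adding noise extends the assumption to every larger noise rate up to $1/2$.

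## 4 A Defense with Nearly Optimal Accuracy

**Theorem 4.1.** *Assume $\mathrm{LPN}(\beta)$ for every $\beta<1$. For every constant $\varepsilon\in(0,1)$ there is a secure keyed defense that is $d^{-1+\varepsilon}$-accurate.*

**The Tree Construction.** Let $B=2^{\lceil\log d\rceil}$. Fix a depth $L$, dimensions $k_0=d,k_1,\dots,k_L=1$, and noise rates $\eta_1,\dots,\eta_L$. Read the first $L\log B$ bits of an input as a path $(x_1,\dots,x_L)\in[B]^L$ in a $B$-ary tree. We write $x_{\le j}$ for its node at depth $j$.

Level $j$ has a matrix $M_j\in\mathbb F_2^{Bk_j\times k_{j-1}}$ and an invertible matrix $T_j\in\mathbb F_2^{k_{j-1}\times k_{j-1}}$. We split $M_j$ into $B$ blocks $M_{j,b}$ of $k_j$ rows each, and put $T_{L+1}=1$. The public key consists of the matrices $A_j=(A_{j,b})_{b\in[B]}$, where
$$A_{j,b}=T_{j+1}^{-1}M_{j,b}T_j,\qquad H(x)^\top=A_{L,x_L}\cdots A_{1,x_1}.$$

The server holds all the pairs $(M_j,T_j)$. It labels the root by $s_\emptyset=T_1a$. For a node $v$ at depth $j-1$, it labels the child $vb$ by
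$$s_{vb}=M_{j,b}\,s_v+e_{vb},\qquad e_{vb}\leftarrow\mathrm{Ber}(\eta_j)^{k_j}.\tag{4.1}$$
Each noise vector is sampled when first needed and then cached. The answer to $x$ is the bit $s_x$ at its leaf.

Define $u_L(x)=1$ and $u_{j-1}(x)=M_{j,x_j}^\top u_j(x)$. The changes of basis cancel in the product, so $c_a(x)=\langle u_0(x),T_1a\rangle$. Unrolling (4.1) gives
$$s_x=c_a(x)+\sum_{j=1}^L\langle u_j(x),e_{x_{\le j}}\rangle.\tag{4.2}$$

**Hidden Sparse Bases.** If the $M_j$ were dense $d$-column matrices, each level would multiply the noise by about $d$ and destroy accuracy. If they were sparse and public, security would need a sparse variant of LPN. We use sparse matrices that the $T_j$ disguise as uniform ones.

For $\delta\in(0,1)$, put $\kappa=\lceil d^\delta\rceil$. Define a distribution $\mathrm{Sparse}(m,d,\delta)$ on pairs $(M,T)$ as follows.

- The first $\kappa$ columns of $M\in\mathbb F_2^{m\times d}$ are uniform. For $\kappa\le k<d$, column $k+1$ has independent $\mathrm{Ber}(k^{-1+\delta})$ entries.
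- The top-left $\kappa\times\kappa$ block of $T\in\mathbb F_2^{d\times d}$ is a uniform invertible matrix $T^{(\kappa)}$, with zeros below it. For $\kappa\le k<d$, column $k+1$ is $(\tau_k,1,0,\dots,0)^\top$ with $\tau_k$ uniform in $\mathbb F_2^k$.

The expected weight of a row of $M$ is at most $\kappa+d^\delta\ln d\le d^\delta\log d$. We write $M_I$ for the rows of $M$ indexed by $I$.

**Lemma 4.2** (Hiding a Sparse Basis)**.** *Assume $\mathrm{LPN}(\beta)$ for every $\beta<1$. Let $\delta$ be constant, let $m=\mathrm{poly}(d)$, and fix $I\subseteq[m]$ with $|I|\le\kappa/2$. Then $(MT,M_I)\approx(U,M_I)$ for $(M,T)\leftarrow\mathrm{Sparse}(m,d,\delta)$.*

**Parameters.** We may take $\varepsilon$ rational. Set
$$L=\lfloor\tfrac14\log\log d\rfloor,\qquad k_j=d\ \ (j<L),\qquad \eta_j=d^{-1+\varepsilon/2},\qquad \delta_j=\varepsilon4^{-j}.$$
Sample $(M_j,T_j)\leftarrow\mathrm{Sparse}(Bk_j,d,\delta_j)$ independently for each level. Replace by zero any row of $M_j$ whose weight exceeds $w_j=6d^{\delta_j}\log d$. We call this the *sparse instance*.

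**Proof Overview.** The exponents $\delta_j$ have a small sum, so all levels together amplify the noise by only a small power of $d$. Deep levels may be insecure, but an adversary with polynomially many queries misses almost all nodes at some constant depth. We therefore need LPN only at constant depths, where we replace the matrices and labels by uniform ones, starting from the root.

This shows that the *noisy* answer at $x^*$ is unpredictable. The adversary, however, is scored on $c_a(x^*)$. To get negligible advantage there, the reduction must also compute the noise term in (4.2), which depends on the hidden matrices. The fast decay of $\delta_j$ ensures that this term involves so few rows of $M_j$ that Lemma 4.2 lets us reveal them.

**Corollary 4.3** (State Is Unnecessary)**.** *The server in Theorem 4.1 can be made deterministic and memoryless by adding a pseudorandom function key to the server key. Accuracy then holds except with negligible probability over the keys.*

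**Corollary 4.4** (Ordinary Parities)**.** *Under the assumption of Theorem 4.1, a uniformly random parity on $\{0,1\}^{2d}$ has a secure $d^{-1+\varepsilon}$-accurate defense when honest queries and test points are distributed as $(x,H(x))$ for uniform $x$.*

Under the uniform distribution and the Planted XOR assumption, no efficient server protects ordinary parities at this accuracy for small $\varepsilon$ (Anonymous, 2027, Theorem 7.2). Corollary 4.4 shows that such an attack cannot extend to all publicly samplable distributions.

## 5 A Public-Coin Defense

The server key can be eliminated by shrinking the dimension along the tree, at a cost in accuracy.

**Theorem 5.1.** *Assume $\mathrm{LPN}(\beta_0)$ for some $\beta_0>0$. There is a secure $2^{-\Omega(\sqrt{\log d})}$-accurate keyed defense whose public key is a uniformly random string and whose server key is empty.*

**Parameters.** Fix a rational $\beta\in(0,\beta_0)$ and let $\theta=\beta/2$. Let $L$ be the largest integer with $\theta^L\ge1/\sqrt{\log d}$. In the tree construction, take
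$$k_j=\lceil d^{\theta^j}\rceil\ \ (j<L),\qquad \eta_j=k_{j-1}^{-\beta}.$$
Let every $M_j$ be uniform and every $T_j$ be the identity, so that $A_j=M_j$. We call this the *dense instance*.

## 6 Keeping the Original Server

An assumption is *subexponential* if, for some $\sigma>0$, circuits of size $2^{k^\sigma}$ have advantage at most $2^{-k^\sigma}$ at security parameter $k$.

**Theorem 6.1.** *Assume subexponential $\mathrm{LPN}(\beta)$ for every $\beta<1$, subexponential iO for circuits, and collision-resistant hashing. For every constant $\varepsilon\in(0,1)$ there is a key generator, with empty server key, for which $\mathcal S_p$ is $p$-accurate and secure whenever $d^{-1+\varepsilon}\le p\le1/4$.*

**Construction Overview.** The hash outputs a hidden sparse combination of the rows of a small LPN matrix. Applying the same combination to the LPN labels gives a noisy value of $c_a$. Obfuscation makes the resulting noise bits look independent.

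## 7 Limits on Any Defense

The first limit shows that the exponent in Theorems 4.1 and 6.1 cannot be improved.

**Proposition 7.1.** *Fix constants $C,\gamma>0$. There is an efficient adversary making $d^2$ honest queries that has risk $\Pr[\hat h(x^*)\ne c_a(x^*)]\le\gamma$ for every polynomial-size public hash, every $a$, and every $(C\log d/d)$-accurate server.*

The second shows that Theorem 6.1 needs its key.

**Proposition 7.2.** *Let $H:\{0,1\}^d\to\mathbb F_2^d$ be any fixed, efficiently computable family, and let $p\le1/4$. Some polynomial-size adversary has risk $2^{-\Omega(d)}$ against $\mathcal S_p$ for every $a$.*

## 8 Conclusion & Discussion

Under low-noise LPN, hashed parities can be protected without a random oracle at error $d^{-1+\varepsilon}$, and they cannot be protected at error $O(\log d/d)$. Three questions remain.

1. *Independent noise.* We secure $\mathcal S_p$ itself only with obfuscation. Does LPN alone suffice?
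2. *Public coins.* Can a uniformly random hash key and an empty server key give error $d^{-\Omega(1)}$ from LPN alone?
3. *Larger query budgets.* The hashes in Sections 4 and 5 read only $O(\log d\log\log d)$ input bits, so $d^{O(\log\log d)}$ queries tabulate the server. Can subexponential LPN alone give subexponential security?

## A Related Work

**Pseudorandom Functions That Are Almost Linear.** The closest work is on key-homomorphic pseudorandom functions (PRFs). Boneh et al. (2013) build them from LWE using a product of public matrices indexed by the input. Our hash has this shape, and our tree is that of Goldreich et al. (1986).

Over $\mathbb F_2$, Ding et al. (2025) obtain a weak key-homomorphic PRF from standard LPN. Their constructions that withstand chosen inputs assume sparse LPN or a new seeded variant of LPN. Ding et al. (2026) obtain strong PRFs of small depth from standard LPN through a generic transformation. We need security under chosen inputs together with closeness to a linear function. We know of no earlier construction that achieves both from standard LPN at inverse-polynomial error.

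Shrinking the parameters down a tree, so that each polynomial adversary is stopped at a constant depth, is an idea we take from Ding et al. (2026); see also Döttling & Schröder (2015). Theorem 5.1 applies it fairly directly. Theorem 4.1 keeps the dimension fixed and shrinks the hidden sparsity instead.

**Hidden Structure in Pseudorandom Matrices.** Hiding sparse vectors in a random code goes back to Alekhnovich (2003). Vaikuntanathan & Zamir (2025) and Braverman & Newman (2025) apply LPN recursively to obtain pseudorandom matrices with fast multiplication. Lemma 4.2 is a column-by-column form of that recursion, with some rows exposed. Randomizing a matrix product by changes of basis is due to Kilian (1988). Hiding a product level by level has lattice precedents in Gentry et al. (2015) and Canetti & Chen (2017).

**Other Ingredients.** Theorem 6.1 combines LPN sample amplification (Döttling, 2015) with punctured programs (Sahai & Waters, 2014), which Hohenberger et al. (2014) used to replace random oracles in signatures. Angluin & Kharitonov (1995) neutralize queries with signed inputs. Their sampler needs a signing key, whereas the sampler in Corollary 4.4 is public. Proposition 7.1 is the decoding method of Prange (1962), and Proposition 7.2 is a standard pigeonhole argument.

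## B Proof of Lemma 4.2

Our adversaries are non-uniform. Hence a hybrid argument with polynomially many steps has negligible total advantage if each step invokes LPN in a dimension between $d^{c}$ and $\mathrm{poly}(d)$, for a constant $c>0$.

We first record that LPN tolerates revealing part of its noise.

**Lemma B.1** (Exposed Noise)**.** *Assume $\mathrm{LPN}(\beta_0)$ and let $0<\beta<\beta_0$. Let $m=\mathrm{poly}(k)$ and fix $I\subseteq[m]$ with $|I|\le k/2$. For uniform $W\in\mathbb F_2^{m\times k}$, uniform $t$, and $e\leftarrow\mathrm{Ber}(k^{-\beta})^m$,*
$$(W,Wt+e,e_I)\approx(W,U,e_I).$$

*Proof.* Let $r=|I|$ and put the rows of $I$ first. Take an LPN challenge $(Z,y)$ with $m-r$ rows in dimension $k-r\ge k/2$. Since $(k-r)^{-\beta_0}\le k^{-\beta}$, we may raise its noise rate to $k^{-\beta}$. Sample $e_I$, a uniform $Z'\in\mathbb F_2^{(m-r)\times r}$, a uniform $t'\in\mathbb F_2^r$, and a uniform invertible $Q\in\mathbb F_2^{k\times k}$. Output
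$$W=\begin{pmatrix}\mathrm{Id}_r&0\\ Z'&Z\end{pmatrix}Q,\qquad \begin{pmatrix}t'+e_I\\ Z't'+y\end{pmatrix},\qquad e_I .$$
The matrix $W$ is uniform conditioned on $W_I$ having full row rank. It is therefore within statistical distance $2^{-k/2}$ of uniform.

If $y=Zt''+e'$, the second component is $Wt+(e_I,e')$ with $t=Q^{-1}(t',t'')$. This $t$ is uniform and independent of $W$. If $y$ is uniform, the second component is uniform and independent of $(W,e_I)$. □

*Proof of Lemma 4.2.* Put $W=MT$. Write $M^{k}$ for column $k$ and $M^{\le k}$ for the first $k$ columns, and likewise for $W$. For $k\ge\kappa$, the top-left $k\times k$ block $T^{(k)}$ of $T$ is invertible, and $W^{\le k}=M^{\le k}T^{(k)}$. Therefore
$$W^{k+1}=W^{\le k}t_k+M^{k+1},\qquad t_k=(T^{(k)})^{-1}\tau_k.\tag{B.1}$$
Each $t_k$ is uniform given $M$, $T^{(\kappa)}$, and the earlier $t$'s.

For $\kappa\le k\le d$, let $J_k$ be the following distribution of $(W,M_I)$. The first $k$ columns of $W$ are uniform and independent of $M$. Later columns follow (B.1) with independent uniform $t$'s. Thus $J_d$ is $(U,M_I)$.

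The real distribution is within distance $2\cdot2^{-\kappa/2}$ of $J_\kappa$. Indeed, $(M^{\le\kappa})_I$ has full row rank except with probability $2^{-\kappa/2}$. Given any such value, its product with $T^{(\kappa)}$ is a uniform matrix of full row rank. The other rows of $W^{\le\kappa}$ are uniform and independent.

Finally, $J_k\approx J_{k+1}$ by Lemma B.1 with $\beta=1-\delta$, since $|I|\le\kappa/2\le k/2$. The reduction uses its challenge as $(W^{\le k},W^{k+1},(M^{k+1})_I)$ and samples the rest itself. There are fewer than $d$ steps, each in dimension at least $d^\delta$. □

## C Proofs from Sections 4 and 5

We prove Theorems 4.1 and 5.1 together.

### C.1 Accuracy

Honest queries are independent of the noise. By (4.2), the answer to any fixed $x$ is wrong with probability at most $\sum_j\eta_j\,\mathrm{wt}(u_j(x))$.

**Sparse instance.** The vector $u_{j-1}$ is a sum of $\mathrm{wt}(u_j)$ rows of $M_j$. Since $\sum_{i>j}\delta_i\le\delta_j/3$,
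$$\mathrm{wt}(u_j)\le\prod_{i>j}w_i\le d^{\delta_j/3}(6\log d)^L=d^{\delta_j/3+o(1)}.\tag{C.1}$$
The error probability is thus at most $L\,d^{-1+\varepsilon/2+\varepsilon/12+o(1)}\le d^{-1+\varepsilon}/4$.

**Dense instance.** Here $\mathrm{wt}(u_j)\le k_j\le2k_{j-1}^{\beta/2}$ and $k_{j-1}\ge2^{\sqrt{\log d}}$. The error probability is at most
$$2L\cdot2^{-(\beta/2)\sqrt{\log d}}=2^{-\Omega(\sqrt{\log d})}.$$

### C.2 Security

In the sparse instance, $\kappa_j:=\lceil d^{\delta_j}\rceil\ge2^{\varepsilon\sqrt{\log d}}=\omega(\log d)$ for every $j\le L$. The threshold $w_j$ is at least six times the expected row weight. By the Chernoff bound, a given row exceeds it with probability at most $2^{-w_j}$. So with overwhelming probability no row is zeroed, and we may analyze security without that step.

Let $x^*$ be the test point and abbreviate $u_j=u_j(x^*)$. The vector $u_j$ depends only on $x^*$ and the levels deeper than $j$.

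**Lemma C.1.** *Fix a constant $i\ge1$. In both instances, with overwhelming probability, $u_i\ne0$ and $\mathrm{wt}(u_i)\le k_{i-1}/2$. In the sparse instance, also $\mathrm{wt}(u_i)\le\kappa_i/2$ with overwhelming probability.*

*Proof.* The weight bounds follow from (C.1) and from $k_i\le 2k_{i-1}^{\beta/2}$. Given $u_j\neq0$, the vector $u_{j-1}=M_{j,x^*_j}^\top u_j$ has $\kappa_j$ uniform coordinates in the sparse instance, and $k_{j-1}$ in the dense instance. Both numbers are $2^{\Omega(\sqrt{\log d})}$. Start from $u_L=1$ and take a union bound over the levels. □

**The Hybrid Games.** Fix an efficient adversary making $n$ queries, and fix a constant $\ell\geq 1$. For large $d$ we have $\ell<L$. For $0\le i\le\ell$, define game $G_i$ as follows.

1. Sample $x^*$, all pairs $(M_j,T_j)$, and all noise vectors, independently.
2. Compute the public key. In the sparse instance, replace $A_1,\dots,A_i$ by independent uniform matrices.
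3. Give the nodes at depth $i$ independent uniform labels. Label deeper nodes by (4.1).
4. Run the adversary, answering each query $x$ with $s_x$. It wins if $\hat h(x^*)=z$, where
$$z=s_{x^*}+\sum_{j=1}^L\langle u_j,e_{x^*_{\le j}}\rangle .$$

Each game can be simulated efficiently by sampling labels and noise on demand. The root label $T_1a$ is uniform and independent of the keys. Hence $G_0$ is the real game, and in it $z=c_a(x^*)$ by (4.2).

**Lemma C.2.** *For $1\le i\le\ell$, the winning probabilities in $G_{i-1}$ and $G_i$ differ negligibly.*

*Proof.* Condition on $x^*$ and on $(M_j,T_j)_{j>i}$. This fixes $u_i$, and we may assume the weight bounds of Lemma C.1. Let $I$ be the set of rows of $M_i$ that lie in block $x_i^*$ and are indexed by the support of $u_i$.

In $G_{i-1}$, put $W=M_iT_i$. For each node $v$ at depth $i-1$, put $t_v=T_i^{-1}s_v$, and let $\bar e_v=(e_{vb})_{b\in[B]}$ be the noise on its children. The $t_v$ are independent and uniform, and are independent of the matrices and the noise.

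The game uses $M_i$, $T_i$, the $t_v$, and the $\bar e_v$ only through four objects:

- **(a)** the matrix $W$, whose blocks give $A_{i,b}=T_{i+1}^{-1}W_b$;
- **(b)** the vectors $y_v=Wt_v+\bar e_v$, which list the labels at depth $i$;
- **(c)** the rows $(M_i)_I$, which give $u_{i-1}$ and hence, with the shallower levels, every $u_j$ with $j<i$;
- **(d)** the coordinates $(\bar e_v)_I$ for $v=x^*_{\le i-1}$, which give $\langle u_i,e_{x^*_{\le i}}\rangle$.

In particular, $T_i$ does not enter through $A_{i-1}$. In the sparse instance that matrix has already been replaced, or does not exist if $i=1$. In the dense instance $T_i$ is the identity.

First, in the sparse instance, apply Lemma 4.2 to replace $W$ by a uniform matrix independent of $M_i$. This is allowed because $\delta_i$ is constant and $|I|\le\kappa_i/2$. In the dense instance, $W=M_i$ is already uniform and (c) is a part of it.

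Next, replace the vectors $y_v$ by uniform vectors, one at a time, using Lemma B.1 in dimension $k_{i-1}=d^{\Omega(1)}$. Expose the set $I$ for $v=x^*_{\le i-1}$, and the empty set for every other $v$. At each step the reduction generates the remaining $y_{v'}$ from $W$. There are $B^{i-1}=\mathrm{poly}(d)$ steps.

The labels at depth $i$ are now independent and uniform. In the sparse instance, $W$ now occurs only in (a), so $A_i$ is uniform and independent of everything else. This is $G_i$. □

**The Final Game.** In $G_\ell$ the adversary's view is independent of $x^*$. So the probability that some query passes through $v^*=x^*_{\le\ell}$ is at most $n/B^\ell$. Unrolling (4.1) below $v^*$ gives
$$z=\langle u_\ell,s_{v^*}\rangle+\sum_{j\le\ell}\langle u_j,e_{x^*_{\le j}}\rangle .$$
Condition on all randomness except the uniform label $s_{v^*}$. Whether the adversary ever queries through $v^*$ does not depend on this label. If it does not, then $\hat h(x^*)$ is fixed, while $z$ is uniform provided $u_\ell\ne0$.

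By Lemmas C.1 and C.2, the real winning probability is at most $\frac12+n/d^\ell+\mathrm{negl}(d)$. This holds for every constant $\ell$, so the advantage is negligible. Theorems 4.1 and 5.1 follow. □

### C.3 The Corollaries

*Proof of Corollary 4.3.* LPN implies one-way functions, and hence a PRF $F$. Sample $e_v$ using the coins $F_K(v)$. The security game is efficient given oracle access to $F_K$, so security is preserved.

Let $\alpha=d^{-1+\varepsilon}$. By (4.2), the set of wrongly answered inputs does not depend on $a$. Fix the matrices and first suppose that the noise is truly random. The error fractions in the $B$ subtrees of the root are independent, lie in $[0,1]$, and have mean at most $\alpha/4$. By the Chernoff bound, their average exceeds $\alpha/2$ with probability at most $e^{-B\alpha/12}\le e^{-d^\varepsilon/12}$.

Polynomially many random inputs distinguish an error fraction above $\alpha$ from one at most $\alpha/2$, with negligible failure probability. So with PRF noise, the error fraction exceeds $\alpha$ only with negligible probability. □

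*Proof of Corollary 4.4.* Write the parity as $(x,y)\mapsto\langle x,a'\rangle+\langle y,a\rangle$. The server answers $\langle x,a'\rangle+s_x$ if $y=H(x)$, and $0$ otherwise. Accuracy is unchanged. An adversary in Theorem 4.1 can simulate this server by choosing $a'$ itself. It then converts a hypothesis $\hat h$ into $x\mapsto\hat h(x,H(x))+\langle x,a'\rangle$, which has the same risk. □

## D Proof of Theorem 6.1

An iO scheme preserves functionality, and makes the obfuscations of two equal-size circuits for the same function indistinguishable. A puncturable PRF has, for each input $z$, a key $K\{z\}$ that evaluates $F_K$ everywhere except at $z$, and given which $F_K(z)$ is pseudorandom. Subexponential LPN yields subexponential puncturable PRFs through the tree of Goldreich et al. (1986); see Sahai & Waters (2014).

Let $\rho=d^{-1+\varepsilon/3}$, $m=4d$, and $w=\lfloor\rho m\rfloor$. Let $A\in\mathbb F_2^{m\times d}$, $a\in\mathbb F_2^d$, and $b\in\mathbb F_2^m$ be uniform. Let $e\in\mathbb F_2^m$ be uniform among vectors of weight $w$.

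**Lemma D.1.** *The following hold with subexponential security.*

1. *$(A,Aa+e)\approx(A,b)$.*
2. *$(G,G^\top r)\approx(G,U)$ for uniform $G\in\mathbb F_2^{m'\times k}$ and $r\leftarrow\mathrm{Ber}(\rho)^{m'}$, whenever $3d\le m'\le4d$ and $k\in\{d,d+1\}$.*

*Proof.* Part 1 follows by the search-to-decision argument of Applebaum et al. (2009). Suppose a distinguisher has advantage $\gamma\geq 2^{-o(d)}$. Given $(A,y=Aa+e)$ and a uniform $t\in\mathbb F_2^d$, run it on $(A+ft^\top,y)$ for uniform $f\in\mathbb F_2^m$. We have
$$y=(A+ft^\top)a+e+f\langle t,a\rangle .$$
So the input is a noisy codeword if $\langle t,a\rangle=0$, and is uniform otherwise. This predicts $\langle t,a\rangle$ with advantage $\gamma/2-O(2^{-d})$. The Goldreich–Levin (1989) algorithm then recovers $a$ with probability $\mathrm{poly}(\gamma/d)$, using $\mathrm{poly}(d/\gamma)$ calls.

Noise drawn from $\mathrm{Ber}(\rho)^m$ has weight exactly $w$ with probability $1/\mathrm{poly}(d)$. A uniform $y$ lies at distance $w$ from the code with probability at most $2^{d-m}\binom mw\le2^{-d}$. Checking the recovered secret therefore breaks LPN.

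Part 2 is the dual form of LPN in dimension $m'-k\ge d$. Given a challenge $(W,y)$ at noise rate $\rho$, choose a uniform basis $G$ of the orthogonal complement of the columns of $W$, and output $(G,G^\top y)$. Rank deficiencies contribute only $2^{-\Omega(d)}$. □

**Construction.** Let $\sigma\in(0,1)$ be a security exponent valid for Lemma D.1, the obfuscator, and the PRF. Put $\lambda=\lceil d^{\sigma/2}\rceil$. Sample a collision-resistant hash $g:\{0,1\}^d\to\{0,1\}^\lambda$, the matrix $A$, and a PRF key $K$. For $z\in\{0,1\}^\lambda$, let $r_z$ be a sample from $\mathrm{Ber}(\rho)^m$ drawn with coins $F_K(z)$. Publish $g$ and
$$P=\mathrm{iO}(z\mapsto A^\top r_z),\qquad\text{and set}\quad H(x)=P(g(x)).$$
All circuits obfuscated below are padded to a common size. Accuracy of $\mathcal S_p$ is immediate.

**Lemma D.2.** *Let $(v,q)$ be either $\big(e,\frac{1-(1-2\rho)^w}2\big)$ or $(b,\frac12)$. Let the bits $\xi_z\leftarrow\mathrm{Ber}(q)$ be independent. Then circuits of size $2^{O(\lambda)}$ have negligible advantage in distinguishing*
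$$(A,v,P,(\langle v,r_z\rangle)_z)\quad\text{from}\quad(A,v,P,(\xi_z)_z).$$

*Proof.* For a single truly random $r\leftarrow\mathrm{Ber}(\rho)^m$ and $\xi\leftarrow\mathrm{Ber}(q)$, we have, with subexponential security,
$$(A,v,A^\top r,\langle v,r\rangle)\approx(A,v,U,\xi)\approx(A,v,A^\top r,\xi).\tag{D.1}$$
The second step is Lemma D.1(2). For $v=b$, the first step is the same lemma with $G=[A\mid b]$. For $v=e$, the bit $\langle e,r\rangle$ has law $\mathrm{Ber}(q)$ and depends only on the $w$ coordinates in the support of $e$. The other $m-w\ge3d$ coordinates add a pseudorandom vector to $A^\top r$, again by Lemma D.1(2).

Now switch the table entries one at a time. For entry $z$, make the following changes.

1. Let $P$ obfuscate the equivalent circuit that holds $K\{z\}$ and the constant $A^\top r_z$.
2. Replace $F_K(z)$ by uniform coins.
3. Replace $\langle v,r_z\rangle$ by $\xi_z$, using (D.1).
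4. Undo step 2, and then undo step 1.

The entries not yet switched can be computed from $v$ and $K\{z\}$. Each reduction has size $2^{O(\lambda)}$, and the total advantage is $O(2^\lambda)\cdot2^{-d^\sigma}$. □

*Proof of Theorem 6.1.* Let $q=\frac{1-(1-2\rho)^w}{2}$ and $\xi_z\leftarrow\mathrm{Ber}(q)$. Since $\langle P(z),a\rangle=\langle r_z,Aa\rangle$, the following hold against circuits of size $2^{O(\lambda)}$:
$$\big(P,(\langle P(z),a\rangle+\xi_z)_z\big)\approx\big(P,(\langle r_z,Aa+e\rangle)_z\big)\approx\big(P,(\langle r_z,b\rangle)_z\big)\approx(P,U).$$
The first and third steps use Lemma D.2, and the second uses Lemma D.1(1).

We have $q\le\rho w\le4d^{-1+2\varepsilon/3}\le p$. Adding noise therefore shows that the table $Y_z=\langle P(z),a\rangle+\mathrm{Ber}(p)$, with independent noise bits, is pseudorandom given $P$.

Suppose an efficient adversary predicts $c_a(x^*)$ with probability $\frac12+\gamma$. Given a table $Y$, run the adversary, answer each query $x$ with $Y_{g(x)}$, and test whether $\hat h(x^*)=Y_{g(x^*)}$.

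With the real table, this simulates $\mathcal S_p$ exactly until two distinct inputs collide under $g$. By collision resistance, except with negligible probability there is no such collision among the queries and $x^*$. Also $x^*$ is itself a query only with negligible probability. So the test succeeds with probability $\frac12+(1-2p)\gamma\pm\mathrm{negl}(d)$.

With a uniform table, the entry $g(x^*)$ is still unqueried with overwhelming probability, by indistinguishability. The test then succeeds with probability $\frac12\pm\mathrm{negl}(d)$. Since $p\le1/4$, the advantage $\gamma$ is negligible. □

## E Proofs from Section 7

*Proof of Proposition 7.1.* Put $K=\lceil4/\gamma\rceil$ and $\alpha=C\log d/d$. By Markov's inequality, with probability at least $1-1/K$ at most a $K\alpha$ fraction of the $d^2$ answers are wrong. Suppose this holds.

The adversary repeatedly draws $Kd$ of its examples, uniformly with replacement, and solves the resulting linear system if it can. It outputs the solution that disagrees with the fewest answers.

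A draw contains no wrong answer with probability at least $(1-K\alpha)^{Kd}\ge d^{-O(1)}$. Conditioned on this, it is an i.i.d. sample of the correct examples. Among any $Kd+1$ vectors in $\mathbb F_2^d$, at most $d$ lie outside the span of the others. By symmetry, the expected fraction of correct examples whose hashes lie outside the span of the draw is less than $1/K$. With probability at least $1/2$ this fraction is at most $2/K$. In that case every solution disagrees with at most a $2/K+K\alpha$ fraction of the answers.

After polynomially many draws, the output therefore differs from $c_a$ on at most a $2/K+2K\alpha$ fraction of the queries, with probability $1-o(1)$. By Hoeffding's inequality and a union bound over the $2^d$ hypotheses, its population error is larger by only $o(1)$, again with probability $1-o(1)$. The risk is at most $3/K+o(1)\le\gamma$. □

*Proof of Proposition 7.2.* A *recovery set* for $x$ is a nonempty set of at most five other points whose hashes sum to $H(x)$. Call $x$ *good* if it has $d$ disjoint recovery sets, and *bad* otherwise. For bad $x$, let $C_x$ be the union of a maximal disjoint family of recovery sets. Then $|C_x|\le5d$, and $C_x$ meets every recovery set for $x$.

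Join each bad $x$ to the bad points of $C_x$. This graph has average degree at most $10d$. So it has an independent set $S$ containing at least a $1/(10d+1)$ fraction of the bad points.

Suppose two distinct triples in $S$ had the same hash sum. Their symmetric difference would give some $x\in S$ a recovery set inside $S$. That set would meet $C_x$, contradicting independence. Hence $\binom{|S|}3\le2^d$, and there are only $O(d\,2^{d/3})$ bad points.

The adversary's advice consists of good points whose hashes form a basis for the span of all good hashes, with $d$ disjoint recovery sets for each. For such a point $x$, summing the answers on each recovery set gives $d$ independent votes for $c_a(x)$. Each vote is correct with probability at least $\frac12+2^{-6}$. All the majorities are therefore correct except with probability $2^{-\Omega(d)}$. Any parity consistent with them agrees with $c_a$ on every good point. □
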